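\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf Vector-valued Riesz measures on homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract.}
We extend Gindikin's theorem from the multipliers of the triangular group of a homogeneous cone to all its continuous finite-dimensional representations. An explicit finite recursion decides whether the corresponding generalized power is the Laplace transform of a vector measure. It also gives this measure, and reduces its positivity with respect to an invariant cone to that of $2^r$ vectors, where $r$ is the rank. We solve the recursion in closed form for complex Hermitian matrices, with any irreducible polynomial representation and any vector shape. For cones with symmetric diagonal blocks and constant multiplicities between blocks, we reduce the case of tensor products of irreducible representations to the known Wallach sets. Finally, on every homogeneous cone, we find the smallest order of moments which forces a scalar multiplier to lie in the Gindikin set.}

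\medskip
\noindent Key words: Homogeneous cone; generalized power; Gindikin set; vector-valued Riesz measure; Wallach set; exponential family; truncated moments.

\section{Introduction}

The Wishart laws on real symmetric matrices of order $r$ are generated by positive measures with Laplace transform $(\det\theta)^{-p}$, and such a measure exists exactly for $p\in\{0,\frac12,\dots,\frac{r-1}2\}\cup(\frac{r-1}2,\infty)$. On a homogeneous cone $\cP$ of rank $r$, the power of the determinant is replaced by the generalized power $\Delta_s(\theta^{-1})$, $s\in\R^r$, attached to a multiplier of a triangular group $\cT$. Gindikin (1975) found the set $\Xi$ of those $s$ for which it is the Laplace transform of a positive measure, and Ishi (2000) described $\Xi$ and the measures through the orbits of $\cT$. The same question is the subject of the main theorem of Boutouria and Hassairi (2009), who work in a Vinberg algebra. Graczyk, Ishi and Ko\l odziejek (2019) have pointed out errors in that treatment, among them the use of $\theta^{-1}$ in a non-associative algebra. We therefore start from the Gindikin--Ishi form of the theorem, and work with matrices.

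A multiplier is a representation of dimension one. Representations of higher dimension have been studied on \emph{symmetric} cones. For an irreducible representation of the whole automorphism group, the positivity of the operator-valued Riesz distribution amounts to the unitarity of a highest weight module (Clerc (1995), Hilgert and Neeb (2001); see also Clerc (2023)). These modules were classified by Enright, Howe and Wallach (1983) and by Jakobsen (1983), after Kashiwara and Vergne (1978). Kor\'anyi and Misra (2019) consider reducible bundles, again with the full symmetry of a symmetric domain. This symmetry excludes both non-symmetric cones and the vector shapes $s$ of Gindikin's theorem.

The aim of this paper is to treat \emph{every} homogeneous cone and \emph{every} continuous finite-dimensional representation of $\cT$. Our main result, Theorem \ref{main}, gives a necessary and sufficient condition for the corresponding generalized power to be the Laplace transform of a measure with values in a given invariant closed convex cone, and gives the measure. Unlike a scalar Riesz measure, it may charge several orbits. The theorem also applies to scalar functions, such as $\Delta_s(\theta^{-1})$ times an arbitrary polynomial (Corollary \ref{scalar}).

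In Section 4 we solve the condition in two cases. On complex Hermitian matrices, we find the Gindikin set of $\Delta_s(\theta^{-1})\tau(\theta)^{-1}$ for every irreducible polynomial representation $\tau$ of $GL(r,\C)$ (Theorem \ref{herm}). The results quoted above cover the cases where $\tau$ is one-dimensional or $s$ is constant. On cones with symmetric diagonal blocks and constant multiplicities between blocks, we treat tensor products of irreducible representations of the blocks (Theorem \ref{block}). An example shows that in general the Gindikin set is not a finite union of polyhedra.

In Section 5 we sharpen the scalar theorem itself. Let $d$ be the largest degree of a basic relative invariant of $\cP$. If a positive measure on $\overline\cP$ reproduces the derivatives of $\Delta_s(\theta^{-1})$ up to order $d$ at one point, then $s\in\Xi$. Without the condition on the support the order is $2d$. Both orders are optimal for every cone (Theorem \ref{mom}).

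The induction on the first column of a triangular matrix is the method of Ishi (2000), also followed by Boutouria and Hassairi. The study of relatively invariant measures orbit by orbit appears, for symmetric cones, in Lassalle (1987), Clerc (1995), Hilgert and Neeb (2001) and Sokal (2011). Operator-valued gamma integrals were studied by Gross and Kunze (1977). The use of moments of minors to exclude a shape parameter is due to Shanbhag (1988) in the Wishart case.

\section{Homogeneous cones and triangular groups}

We use the matrix realization of Ishi (2015); see also Graczyk, Ishi and Ko\l odziejek (2019, Section 3.1). Let $\nu_1,\dots,\nu_r$ be positive integers. For $k<l$, let $V_{lk}$ be a space of real $\nu_l\times\nu_k$ matrices, of dimension $n_{lk}\ge0$. Assume that
\[
V_{lk}V_{kj}\subset V_{lj},\quad V_{lj}V_{kj}^\top\subset V_{lk}\quad(j<k<l),\qquad
AA^\top\in\R I_{\nu_l}\quad(A\in V_{lk}).
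\]
The formula $AA^\top=(A|A)I_{\nu_l}$ defines an inner product on $V_{lk}$. Let $\cZ$ be the space of symmetric block matrices $x$ with diagonal blocks $x_{kk}I_{\nu_k}$ and lower blocks $X_{lk}\in V_{lk}$, and let $\cP$ be the cone of its positive definite elements. Let $\cT$ be the group of lower triangular matrices $T$ with diagonal blocks $t_kI_{\nu_k}$, $t_k>0$, and lower blocks $T_{lk}\in V_{lk}$. It acts simply transitively on $\cP$ by $\rho(T)x=TxT^\top$. Every homogeneous cone is linearly isomorphic to such a $\cP$.

Let $e$ be the identity matrix, and $E_k$ the element of $\cZ$ whose only nonzero block is $I_{\nu_k}$ in position $(k,k)$. Put
\[
\langle x,y\rangle=\sum_kx_{kk}y_{kk}+2\sum_{k<l}(X_{lk}|Y_{lk}),\qquad \tr x=\langle e,x\rangle .
\]
Each element of the open dual cone $\cP^*$ is equal to $\theta_T=\rho(T)^*e$ for a unique $T\in\cT$. The positive multipliers of $\cT$ are the $\chi_s(T)=\prod_kt_k^{2s_k}$, $s\in\R^r$. We set $\Delta_s(TT^\top)=\chi_s(T)$ and \emph{define} $\theta_T^{-1}=\rho(T^{-1})e$, so that
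\[
\Delta_s(\theta_T^{-1})=\chi_s(T)^{-1}.
\]
For a word $\eps$ of zeros and ones of length at least $j-1$, put $p_j(\eps)=\sum_{i<j}\eps_in_{ji}$. The Gindikin set $\Xi$ is the disjoint union, over $\eps\in\{0,1\}^r$, of the sets
\[
\Xi(\eps)=\{s\in\R^r:\ s_j>p_j(\eps)/2\text{ if }\eps_j=1,\quad s_j=p_j(\eps)/2\text{ if }\eps_j=0\}.
\]

For $J\subset\{1,\dots,r\}$, the principal block submatrices $x_J$ give a cone $\cP_J$ and a group $\cT_J$ of the same kind. For $J=\{2,\dots,r\}$ we write $\cZ',\cP',\cT'$. We embed $\cZ'$ in $\cZ$ by bordering with zeros, and $\cT'$ in $\cT$ by bordering with the first row and column of $e$. We allow $r=0$, in which case $\cZ=\{0\}$ and $\cT$ is trivial.

Let $V_j=\bigoplus_{l>j}V_{lj}$ and $q_j=\dim V_j$. For $t>0$ and $v\in V_j$, let $T_j(t,v)$ be obtained from $e$ by putting $tI_{\nu_j}$ in position $(j,j)$ and $v$ below it. Every $T\in\cT$ is uniquely a product $T_1(t_1,v_1)\cdots T_r(t_r,v_r)$, and
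\begin{equation}\label{law}
T_j(t,v)T_j(t',v')=T_j(tt',t'v+v').
\end{equation}
The matrices $S=T_1(t,v)$ form a normal subgroup $\cK$, with left Haar measure
\[
dS=2\pi^{-q_1/2}\,t^{-1}dt\,dv .
\]
For $T'\in\cT'$ we have $T'T_1(t,v)T'^{-1}=T_1(t,T'v)$. The map $v\mapsto T'v$ is block triangular, so this conjugation multiplies $dS$ by
\begin{equation}\label{jac}
c(T')=\prod_{l>1}t_l^{\,n_{l1}}.
\end{equation}

\section{Riesz measures on a homogeneous cone}

Throughout this section, $\sigma$ is a continuous representation of $\cT$ on a finite-dimensional real normed space $U$, and $C\subset U$ is a closed convex cone invariant under $\sigma(\cT)$. The choice $C=U$ is allowed.

\subsection{Generalized power}

\begin{definition}
The generalized power attached to $\sigma$ and $a\in U$ is the map
\[
F_{\sigma,a}:\cP^*\to U,\qquad F_{\sigma,a}(\theta_T)=\sigma(T)^{-1}a .
\]
\end{definition}

For $U=\R$, $\sigma=\chi_s$ and $a=1$, this is $\Delta_s(\theta^{-1})$. Matrix-valued powers come from a representation $\tau$ of $\cT$ on a Euclidean or Hermitian space $W$. One then takes for $U$ the self-adjoint operators on $W$, for $C$ the positive semidefinite ones, and
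\begin{equation}\label{mat}
\sigma(T)B=\chi_s(T)\,\tau(T)B\tau(T)^* .
\end{equation}

A $U$-valued Radon measure $\mu$ on $\cZ$ is \emph{$C$-valued} if $\mu(B)\in C$ for all bounded Borel sets $B$. Equivalently, its density with respect to its variation $|\mu|$ lies in $C$ almost everywhere. We call $F:\cP^*\to U$ a \emph{$C$-transform} if
\[
F(\theta)=\int e^{-\langle\theta,x\rangle}\mu(dx),\qquad\theta\in\cP^*,
\]
for a $C$-valued measure $\mu$, all the integrals being absolutely convergent. The measure is then unique. We call $\mu$ \emph{$\sigma$-equivariant} if $\mu(\rho(T)B)=\sigma(T)\mu(B)$ for all $T$ and $B$.

\begin{lemma}\label{equi}
A measure $\mu$ has Laplace transform $F_{\sigma,a}$ if and only if it is $\sigma$-equivariant, $\int e^{-\tr x}d|\mu|<\infty$ and $\int e^{-\tr x}d\mu=a$. Such a measure is carried by $\overline\cP$.
\end{lemma}

\begin{proof}
We have $F_{\sigma,a}(\rho(T)^*\theta)=\sigma(T)^{-1}F_{\sigma,a}(\theta)$, so the uniqueness of the measure gives equivariance. The converse is the change of variable $x\mapsto\rho(T)x$.

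A point outside $\overline\cP$ has a bounded neighbourhood $B$ on which $\langle\theta,x\rangle\le-1$ for some $\theta\in\cP^*$. The norm of $\sigma(\sqrt\lambda\,e)^{-1}$ is at most $A\lambda^{A}$ for $\lambda\ge1$, with a constant $A>0$. By equivariance,
\[
\int e^{-\langle\theta,x\rangle}d|\mu|\ \ge\ e^{\lambda}|\mu|(\lambda B)\ \ge\ A^{-1}\lambda^{-A}e^{\lambda}|\mu|(B).
\]
Letting $\lambda\to\infty$, we get $|\mu|(B)=0$.
\end{proof}

\subsection{Orbit decomposition of $\overline\cP$}

The closure $\overline\cP$ consists of the positive semidefinite elements of $\cZ$. Those with $x_{11}=0$ form $\overline{\cP'}$, and $\cK$ fixes each of them. If $x_{11}>0$, write $x_{11}=t^2$, write the rest of the first column as $tv$, and let $y\in\overline{\cP'}$ be the Schur complement. Then
\begin{equation}\label{coord}
x=\rho(S)(E_1+y),\qquad S=T_1(t,v),\qquad \tr x=t^2+|v|^2+\tr y .
\end{equation}
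This is a homeomorphism from $\cK\times\overline{\cP'}$ onto $\overline\cP\cap\{x_{11}>0\}$. In these coordinates, $\cK$ acts by left translation on $S$, and $T'\in\cT'$ acts by $(S,y)\mapsto(T'ST'^{-1},\rho(T')y)$.

By induction we recover the known partition of $\overline\cP$ into the orbits $\cO_\eps=\rho(\cT)e_\eps$, where $e_\eps=\sum_j\eps_jE_j$ and $\eps\in\{0,1\}^r$. Each point of $\cO_\eps$ is uniquely $\rho(T)e_\eps$ with
\begin{equation}\label{Teps}
T=\prod_{j:\,\eps_j=1}T_j(t_j,v_j),
\end{equation}
the factors being taken in increasing order of $j$.

\subsection{Gamma operators}

Define operators $D_j$ and $Y_v$ on $U$ by
\[
\sigma(T_j(t,0))=t^{2D_j},\qquad \sigma(T_j(1,v))=\exp Y_v\quad(v\in V_j).
\]
By \eqref{law}, $\sigma(T_j(t,v))=t^{2D_j}\exp Y_v$, the operators $Y_v$, $v\in V_j$, commute and depend linearly on $v$, and $[D_j,Y_v]=-\frac12Y_v$. In particular, any product of $\dim U$ of them vanishes. Let $L_j$ be the sum of the $Y_v^2$ over an orthonormal basis of $V_j$.

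For a word $\eta\in\{0,1\}^{j-1}$, put $D_\eta=D_j-p_j(\eta)/2$. Let $U_\eta^{>}$ be the spectral subspace of $D_\eta$ for the eigenvalues with positive real part, and set
\begin{align*}
U_\eta^0&=\{w:\ D_\eta w=0\text{ and }Y_vw=0\text{ for all }v\in V_j\},\\
U_\eta^1&=\{w:\ Y_{v_1}\cdots Y_{v_k}w\in U_\eta^{>}\text{ for all }k\ge0\text{ and }v_1,\dots,v_k\in V_j\}.
\end{align*}
These two spaces meet only in $0$, and they are invariant under $D_j$ and the $Y_v$, $v\in V_j$. They are also invariant under $\sigma(T_l(t,v))$ for $l>j$, since this operator commutes with $D_j$ and normalizes $\{Y_v:v\in V_j\}$. For the empty word we drop the index $\eta$.

\begin{lemma}\label{gamma}
For $w\in U$, let $N(w)=\int_\cK e^{-t^2-|v|^2}\|\sigma(S)w\|\,dS$. Then $N(w)<\infty$ if and only if $w\in U^1$. For $w\in U^1$,
\begin{equation}\label{Gam}
\int_\cK e^{-t^2-|v|^2}\sigma(S)w\,dS=\Gamma(D_1)\exp(L_1/4)\,w ,
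\end{equation}
and this defines a bijection of $U^1$.
\end{lemma}

\begin{proof}
The Jordan form of $D_1$ shows that $\int_0^1\|t^{2D_1}z\|\,dt/t$ is finite exactly when $z\in U^{>}$. If $N(w)<\infty$, then $(\exp Y_v)w\in U^{>}$ for almost all $v$. This vector is a polynomial in $v$, so all its coefficients lie in $U^{>}$, which means that $w\in U^1$. Conversely, if the coefficients lie in $U^{>}$, the integral converges term by term.

The Gaussian integral $\pi^{-q_1/2}\int e^{-|v|^2}\exp Y_v\,dv$ equals $\exp(L_1/4)$, and $2\int_0^\infty e^{-t^2}t^{2D_1}dt/t$ equals $\Gamma(D_1)$ on $U^{>}$. Both operators preserve $U^1$, and they are invertible there because $\Gamma$ has no zero.
\end{proof}

\subsection{Riesz measures}

Since $1/\Gamma$ is an entire function, real on the real axis, the operator $\frac1\Gamma(D_\eta)$ is defined on all of $U$.

\begin{definition}\label{rec}
Start from $a_\emptyset=a$. Suppose that $a_\eta$ has been defined for all $\eta\in\{0,1\}^{j-1}$. We say that step $j$ \emph{succeeds} if
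\[
a_\eta\in U_\eta^0\oplus U_\eta^1\qquad\text{for all }\eta\in\{0,1\}^{j-1}.
\]
In that case we let $a_{\eta0}$ be the component of $a_\eta$ in $U_\eta^0$, and we put
\begin{equation}\label{step}
a_{\eta1}=\exp(-L_j/4)\,\frac1\Gamma(D_\eta)\,a_\eta .
\end{equation}
The vector $a$ is \emph{admissible} if the steps $1,\dots,r$ all succeed.
\end{definition}

We can now state our main result.

\begin{theorem}\label{main}
Let $\cP$ be a homogeneous cone of rank $r$, $\sigma$ a continuous finite-dimensional real representation of $\cT$ on $U$, $C\subset U$ an invariant closed convex cone, and $a\in U$.

\smallskip\noindent
i) $F_{\sigma,a}$ is the Laplace transform of a $C$-valued measure if and only if $a$ is admissible and $a_\eps\in C$ for every $\eps\in\{0,1\}^r$.

\smallskip\noindent
ii) In this case the measure is $\sum_\eps\mu_\eps$, where $\mu_\eps$ is carried by $\cO_\eps$ and, with $T$ as in \eqref{Teps},
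\begin{equation}\label{meas}
\int\varphi\,d\mu_\eps=\int\varphi(Te_\eps T^\top)\,\sigma(T)a_\eps
\prod_{j:\,\eps_j=1}2\pi^{-q_j/2}\,t_j^{-p_j(\eps)-1}\,dt_j\,dv_j .
\end{equation}

\noindent
iii) The map $a\mapsto(a_\eps)_\eps$ is a linear bijection from the space of admissible vectors onto $\prod_\eps U(\eps)$, where $U(\eps)=\bigcap_{j=1}^rU_{\eps_1\cdots\eps_{j-1}}^{\eps_j}$. Thus the vectors $a$ satisfying i) form a cone linearly isomorphic to $\prod_\eps(C\cap U(\eps))$.
\end{theorem}

The proof rests on a reduction of the rank by one. Consider the representations
\[
\sigma_0(T')=\sigma(T'),\qquad\sigma_1(T')=c(T')^{-1}\sigma(T')
\]
of $\cT'$, with $c$ given by \eqref{jac}. Both preserve $C$, $U^0$ and $U^1$.

\begin{prop}\label{one}
$F_{\sigma,a}$ is a $C$-transform if and only if $a\in U^0\oplus U^1$ and both $F_{\sigma_0,a_0}$ and $F_{\sigma_1,a_1}$ are $C$-transforms on $\cP'^*$. If $\mu$, $\mu_0$, $\mu_1$ are the respective measures, then $\mu=\mu_0$ on $\overline{\cP'}$ and, in the coordinates \eqref{coord},
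\begin{equation}\label{prod}
\mu(dS,dy)=\sigma(S)\,\mu_1(dy)\,dS\qquad\text{on }\overline\cP\cap\{x_{11}>0\}.
\end{equation}
\end{prop}

\begin{proof}
$(\Rightarrow)$ By Lemma \ref{equi}, $\mu$ is equivariant and carried by $\overline\cP$. Let $\mu_0$ be its restriction to $\overline{\cP'}$. This measure is $C$-valued and $\sigma_0$-equivariant. As $\cK$ fixes $\overline{\cP'}$ pointwise, the values of $\mu_0$ are fixed by $\sigma(\cK)$, so they lie in $U^0$.

On $\cK\times\overline{\cP'}$, the Radon measure $\sigma(S)^{-1}\mu(dS,dy)$ is invariant under the left translations of $\cK$. By the uniqueness of Haar measure, applied to each coordinate, \eqref{prod} holds for a $U$-valued Radon measure $\mu_1$ on $\overline{\cP'}$. For a relatively compact product set $A\times B$, put $\sigma_A=\int_A\sigma(S)dS$. The equivariance of $\mu$ under $T'\in\cT'$ reads
\begin{equation}\label{conj}
c(T')\,\sigma(T')\,\sigma_A\,\sigma(T')^{-1}\mu_1(\rho(T')B)=\sigma(T')\,\sigma_A\,\mu_1(B).
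\end{equation}
When $A$ is a small neighbourhood of the identity, $\sigma_A$ is invertible. Hence $\mu_1$ is $\sigma_1$-equivariant.

Write $\mu_1=w|\mu_1|$ with $\|w\|=1$. Since $\sigma(S)w(y)\in C$ almost everywhere and $C$ is invariant, $\mu_1$ is $C$-valued. By \eqref{coord},
\begin{equation}\label{var}
\int_{x_{11}>0}e^{-\tr x}\,d|\mu|=\int e^{-\tr y}N(w(y))\,|\mu_1|(dy).
\end{equation}
The left side is finite, so Lemma \ref{gamma} gives $w(y)\in U^1$ almost everywhere. As $N$ is a norm on $U^1$, it is equivalent to $\|\cdot\|$ there, and $\int e^{-\tr y}d|\mu_1|<\infty$.

Put $b_i=\int e^{-\tr y}d\mu_i\in U^i$ for $i=0,1$. Fubini's theorem and \eqref{Gam} give
\[
a=b_0+\Gamma(D_1)\exp(L_1/4)\,b_1\in U^0\oplus U^1 .
\]
Since $\frac1\Gamma(D_1)$ vanishes on $U^0$, we obtain $b_0=a_0$ and $b_1=a_1$. By Lemma \ref{equi}, $\mu_i$ has Laplace transform $F_{\sigma_i,a_i}$.

$(\Leftarrow)$ We have $a_i\in U^i$ and $a=a_0+\Gamma(D_1)\exp(L_1/4)a_1$. As $U^i$ is invariant under $\sigma_i$, the function $F_{\sigma_i,a_i}$ takes its values in $U^i$. By uniqueness, so does its measure $\mu_i$. Define $\mu$ as in the statement. By \eqref{var}, $\int e^{-\tr x}d|\mu|<\infty$, so $\mu$ is a Radon measure on $\cZ$. It is $C$-valued. It is equivariant under $\cK$ by construction, and under $\cT'$ because \eqref{conj} holds. Finally $\int e^{-\tr x}d\mu=a$ by \eqref{Gam}, and Lemma \ref{equi} applies.
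\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\eta\in\{0,1\}^j$, define a representation of $\cT_{\{j+1,\dots,r\}}$ by
\begin{equation}\label{shift}
\sigma_\eta(T)=\sigma(T)\prod_{l>j}t_l^{-\sum_{i\le j}\eta_in_{li}} .
\end{equation}
For $j<r$, the operators of its first column are $D_\eta$ and the $Y_v$, $v\in V_{j+1}$. Applying Proposition \ref{one} $j$ times, we obtain the following statement:

\smallskip
$(*)$ \emph{$F_{\sigma,a}$ is a $C$-transform if and only if the first $j$ steps succeed and $F_{\sigma_\eta,a_\eta}$ is a $C$-transform for every $\eta\in\{0,1\}^j$.}

\smallskip\noindent
For $j=r$ the remaining space is $\{0\}$ and the only possible measure is $a_\eps\delta_0$. This proves i). Iterating \eqref{prod} gives \eqref{meas}, the factors $t_j^{-p_j(\eps)}$ coming from \eqref{shift}.

For iii), each step is a linear bijection $a_\eta\mapsto(a_{\eta0},a_{\eta1})$ from $U_\eta^0\oplus U_\eta^1$ onto $U_\eta^0\times U_\eta^1$. The later steps and their inverses only use functions of the $D_l$ and $L_l$ with larger $l$, and these preserve $U_\eta^0$ and $U_\eta^1$. So $a\mapsto(a_\eps)$ is injective, $a_\eps\in U(\eps)$, and the recursion can be run backwards from any element of $\prod_\eps U(\eps)$.
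\end{proof}

For $\sigma=\chi_s$ and $a=1$, we have $Y_v=0$ and $D_\eta=s_j-p_j(\eta)/2$. A nonzero $a_\eta$ passes to $\eta0$ if $D_\eta=0$, passes to $\eta1$ with a positive factor if $D_\eta>0$, and makes the step fail if $D_\eta<0$. This is the Gindikin--Ishi theorem. For $s\in\Xi(\eps)$ we denote the measure by $R_s$. It is given by \eqref{meas} with $a_\eps=\prod_{\eps_j=1}\Gamma(s_j-p_j(\eps)/2)^{-1}$.

With $U=C=\C$ and $s\in\C^r$, the same argument shows that $\Delta_s(\theta^{-1})$ is the Laplace transform of a complex measure exactly when $s$ satisfies the conditions of some $\Xi(\eps)$, with $\mathrm{Re}\,s_j$ in the strict inequalities. Sokal (2011) treated constant $s$ on symmetric cones.

The theorem also covers scalar functions which are not relatively invariant.

\begin{cor}\label{scalar}
Let $f:\cP^*\to\R$ be continuous, and suppose that the left translates of the function $a(T)=f(\theta_T)$ span a finite-dimensional space $U$. Let $(\sigma(S)\varphi)(T)=\varphi(S^{-1}T)$ for $\varphi\in U$. Then $f$ is the Laplace transform of a signed measure if and only if $a$ is admissible. This measure is positive if and only if the $2^r$ functions $a_\eps$ are nonnegative on $\cT$.
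\end{cor}

The hypothesis holds for every finite sum of functions $P(\theta)\Delta_s(\theta^{-1})$, where $P$ is a polynomial in the entries of $\theta=\theta_T$ and in $\log t_1,\dots,\log t_r$.

\begin{proof}
The function $F_{\sigma,a}(\theta)\in U$ takes the value $f(\rho(S)^*\theta)$ at $S$. Suppose that $f$ is the Laplace transform of $\nu$. Then this value is the Laplace transform of the image of $\nu$ under $\rho(S)$. The evaluations at points of $\cT$ span the dual of $U$. Hence $F_{\sigma,a}$ is the transform of a $U$-valued measure, whose evaluation at each $S$ is, by uniqueness, that image. The converse follows by evaluating at $S=e$. Now apply Theorem \ref{main} with $C=U$ and with $C=\{\varphi\in U:\varphi\ge0\}$.
\end{proof}

\section{Explicit Gindikin sets}

In this section $\sigma$ has the form \eqref{mat} and $a$ is the identity $I$. A \emph{positive transform} is the Laplace transform of a measure with positive semidefinite values.

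\subsection{Hermitian matrices}

Let $\cP$ be the cone of positive definite complex Hermitian matrices of order $r$. Here $V_{lk}=\C$, $n_{lk}=2$ and $\theta_T=T^*T$. Let $\tau_\lambda$ be the irreducible polynomial representation of $GL(r,\C)$ with highest weight $\lambda_1\ge\dots\ge\lambda_r\ge0$, endowed with a $U(r)$-invariant inner product. The generalized power is
\[
F_{\lambda,s}(\theta)=\Delta_s(\theta^{-1})\,\tau_\lambda(\theta)^{-1}.
\]
Subtracting $\lambda_r$ from every $\lambda_j$ and adding it to every $s_j$ does not change this function. We may therefore assume that $\lambda_r=0$.

For an integer $0\le\ell\le r-1$, let $\Xi_r[\ell]$ be the set of $s\in\R^r$ such that $s_j\ge k_j$ for all $j$, where
\[
k_1=\ell,\qquad
k_{j+1}=\begin{cases}k_j&\text{if }s_j=k_j,\\ \min(k_j+1,\,r-1)&\text{if }s_j>k_j.\end{cases}
\]

\begin{theorem}\label{herm}
Suppose that $\lambda_r=0$ and that $\lambda$ has $\ell$ nonzero parts. For $s\in\R^r$, the function $F_{\lambda,s}$ is a positive transform if and only if $s\in\Xi_r[\ell]$.
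\end{theorem}

Thus the Gindikin set depends only on the length of $\lambda$. For $\ell=0$ it is $\Xi$. Its constant vectors give the known Wallach set $\{\ell,\ell+1,\dots,r-1\}\cup(r-1,\infty)$.

We first compute one step of the recursion. By the classical branching rule, the restriction of $\tau_\lambda$ to $GL(r-1,\C)$ is the orthogonal sum of the $\tau_\kappa$ with $\lambda_j\ge\kappa_j\ge\lambda_{j+1}$ for $1\le j<r$, each occurring once. Let $\Pi_\kappa$ be the corresponding projections, and write $(z)_m=z(z+1)\cdots(z+m-1)$.

\begin{lemma}\label{bk}
For every $s_1\in\R$,
\[
\exp(-L_1/4)\,\frac1\Gamma(D_1)\,I=\sum_\kappa b_\kappa\Pi_\kappa,\qquad
b_\kappa=\frac1{\Gamma(s_1+\lambda_1)}\prod_{j=1}^{r-1}(s_1+\lambda_{j+1}-j)_{\kappa_j-\lambda_{j+1}} .
\]
\end{lemma}

\begin{proof}
Both sides are entire in $z=s_1$, so we may assume that $z>r-1$. We use the classical integral
\begin{equation}\label{GK}
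\int_\cT e^{-\tr TT^*}\tau_\lambda(TT^*)\prod_{j=1}^r2\pi^{j-r}t_j^{2(z-j)+1}dt_j\,dv_j=\gamma_r(z,\lambda)\,I,
\end{equation}
where $\gamma_r(z,\lambda)=\prod_{j=1}^r\Gamma(z+\lambda_j-j+1)$. To check it, note that in the variable $x=TT^*$ the measure is a multiple of $(\det x)^{z-r}dx$, which is $U(r)$-invariant. The integral is therefore scalar by Schur's lemma. A unit highest weight vector $w$ satisfies $\|\tau_\lambda(T^*)w\|^2=\prod_jt_j^{2\lambda_j}$, and this gives the scalar.

Now write $T=ST'$ with $S\in\cK$ and $T'\in\cT'$. Integrate over $T'$ by \eqref{GK} in rank $r-1$, and over $S$ by \eqref{Gam}. The latter applies because all the eigenvalues of $D_1$ are at least $z$. We obtain
\[
\gamma_r(z,\lambda)\,I=\Gamma(D_1)\exp(L_1/4)\sum_\kappa\gamma_{r-1}(z-1,\kappa)\,\Pi_\kappa .
\]
Hence $b_\kappa=\gamma_{r-1}(z-1,\kappa)/\gamma_r(z,\lambda)$, which is the stated product.
\end{proof}

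\begin{proof}[Proof of Theorem \ref{herm}]
We first observe that
\begin{equation}\label{nest}
[r-1,\infty)^r=\Xi_r[r-1]\subset\dots\subset\Xi_r[1]\subset\Xi_r[0].
\end{equation}
Indeed, if two counters satisfy $k_j\le k'_j\le s_j$, then $k_{j+1}\le k'_{j+1}$.

We argue by induction on $r$. The case $\ell=0$, which includes $r=1$, is the scalar theorem. Let $\ell\ge1$. The operator $\tau_\lambda(T_1(t,0))$ is self-adjoint, with eigenvalues $t^m$, $m\ge0$, and $m=0$ occurs because $\lambda_r=0$. So the smallest eigenvalue of $D_1$ is $s_1$, and $I$ has a nonzero component in its eigenspace. The first step therefore fails if $s_1<0$. If $s_1>0$, it succeeds with $a_0=0$.

If $F_{\lambda,s}$ is a positive transform, then $a_1\ge0$, since $a_1$ is a value of the positive transform $F_{\sigma_1,a_1}$. Take $\kappa_\ell=1$ and $\kappa_j=\lambda_{j+1}$ for $j\ne\ell$. Then $b_\kappa=(s_1-\ell)/\Gamma(s_1+\lambda_1)$, which is negative for $0\le s_1<\ell$. Thus $s_1\ge\ell$ is necessary, and we assume it from now on.

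In Lemma \ref{bk}, the factors with $j>\ell$ equal $1$. For $j\le\ell$ we have $s_1+\lambda_{j+1}-j\ge0$, with equality only if $j=\ell=s_1$. So $b_\kappa=0$ when $s_1=\ell$ and $\kappa_\ell>0$, and $b_\kappa>0$ otherwise. Moreover
\[
F_{\sigma_1,a_1}=\bigoplus_\kappa b_\kappa F_{\kappa,s'},\qquad s'=(s_2-1,\dots,s_r-1).
\]
By Proposition \ref{one}, it remains to require that $F_{\kappa,s'}$ be a positive transform whenever $b_\kappa>0$. We use the induction hypothesis and \eqref{nest}.

If $s_1=\ell$, all these $\kappa$ have length $\ell-1$, and the condition is $s'\in\Xi_{r-1}[\ell-1]$.

If $s_1>\ell$ and $\ell\le r-2$, all of them have $\kappa_{r-1}=0$, and their largest length is $\ell$. The condition is $s'\in\Xi_{r-1}[\ell]$.

If $s_1>\ell=r-1$, the weight $\kappa=(\lambda_2,\dots,\lambda_r)$ has length $r-2$ and imposes $s'\in\Xi_{r-1}[r-2]=[r-2,\infty)^{r-1}$. This suffices for every other $\kappa$, because normalizing $\kappa_{r-1}$ to $0$ only increases the coordinates of $s'$.

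In each case the condition is $s'\in\Xi_{r-1}[k_2-1]$. Together with $s_1\ge\ell$, it says that $s\in\Xi_r[\ell]$.
\end{proof}

On real matrices, the answer need not be polyhedral.

\begin{example}
Let $\cP$ be the cone of real positive definite matrices of order $2$, and let $\tau$ be the symmetric square of the standard representation. In the usual orthonormal basis,
\[
\tau(T_1(t,v))=\begin{pmatrix}t^2&0&0\\ \sqrt2\,tv&t&0\\ v^2&\sqrt2\,v&1\end{pmatrix},\qquad
\tau(T_2(t,0))=\mathrm{diag}(1,t,t^2).
\]
As above, the first step requires $s_1\ge0$ and succeeds for $s_1>0$. Formula \eqref{step} gives
\[
a_1=\frac1{\Gamma(s_1+2)}\begin{pmatrix}1&0&-\frac12\\0&s_1&0\\-\frac12&0&s_1^2-\frac14\end{pmatrix}.
\]
Indeed, for $s_1>0$ the integral \eqref{Gam} maps this matrix to $I$, since $v^2$ and $v^4$ have Gaussian means $\frac12$ and $\frac34$; the case $s_1=0$ follows by continuity. The condition $a_1\ge0$ excludes $s_1=0$. With $u=s_2-\frac12$, the second step requires $u\ge0$, and $a_{11}$ is a positive multiple of
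\[
\begin{pmatrix}u(u+1)&0&-\frac{u+1}2\\0&s_1(u+1)&0\\-\frac{u+1}2&0&s_1^2-\frac14\end{pmatrix}.
\]
Hence $\Delta_s(\theta^{-1})\tau(\theta)^{-1}$ is a positive transform if and only if
\[
s_1>0,\qquad s_2>\tfrac12,\qquad(2s_1^2-1)(2s_2-1)\ge1 .
\]
\end{example}

\subsection{Cones with symmetric diagonal blocks}

Divide $\{1,\dots,r\}$ into consecutive intervals $J_1,\dots,J_m$. We make two assumptions:
\begin{enumerate}
\item each $\cP_{J_b}$ is an irreducible symmetric cone, with Jordan frame $(E_k)_{k\in J_b}$;
\item for $c<b$, the dimension $n_{lk}$ has a constant value $N_{bc}$ for $l\in J_b$ and $k\in J_c$.
\end{enumerate}
The cone $\cP$ itself need not be symmetric.

Let $G_b$ be a finite connected cover of the identity component of $\mathrm{Aut}(\cP_{J_b})$, to which we lift $\cT_{J_b}$. The subgroup $K_b=\{g:g^*e=e\}$ is compact, and $G_b=K_b\cT_{J_b}$. Let $\tau_b$ be a continuous irreducible representation of $G_b$ on a finite-dimensional Hermitian space $W_b$, unitary on $K_b$. For $z\in\R$, put
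\[
\Phi_{b,z}(\theta_T)=\chi_{(z,\dots,z)}(T)^{-1}\big(\tau_b(T)^*\tau_b(T)\big)^{-1},\qquad T\in\cT_{J_b}.
\]
The set $\Lambda_b$ of those $z$ for which $\Phi_{b,z}$ is a positive transform is the Wallach set of $\tau_b$. It is known from the works on highest weight modules quoted in the introduction.

By Lie's theorem, the operators $\tau_b(T)^*$, $T\in\cT_{J_b}$, have a common unit eigenvector $w$. Then $(\Phi_{b,z}(\theta)w|w)=\Delta_\omega(\theta^{-1})$ for some $\omega\in\R^{J_b}$. If $z\in\Lambda_b$, this $\omega$ belongs to one of the sets $\Xi(\eps)$ of the cone $\cP_{J_b}$. We put $h_b(z)=|\eps|=\sum_j\eps_j$.

\begin{theorem}\label{block}
Under assumptions 1 and 2, the function $\theta_T\mapsto\bigotimes_{b=1}^m\Phi_{b,z_b}(\theta_{T_{J_b}})$ is a positive transform on $\cP^*$ if and only if, successively for $b=1,\dots,m$,
\[
z'_b:=z_b-\frac12\sum_{c<b}N_{bc}\,h_c(z'_c)\ \in\ \Lambda_b .
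\]
\end{theorem}

\begin{proof}
Let $z\in\Lambda_b$, and let $\mu$ be the measure of $\Phi_{b,z}$. We first show that $\mu$ is carried by the elements of Jordan rank $h_b(z)$; compare Hilgert and Neeb (2001). The multiplier $\chi_{(z,\dots,z)}$ is a power of $\det\rho(T)$, so it extends to $G_b$, and we may absorb its square root in $\tau_b$. As $\tau_b(K_b)$ is unitary, $\Phi_{b,z}(g^*e)=(\tau_b(g)^*\tau_b(g))^{-1}$ for all $g\in G_b$. By uniqueness, $\mu(gB)=\tau_b(g)\mu(B)\tau_b(g)^*$.

The measure $(\mu(\cdot)w|w)=R_\omega$ is carried by $\cO_\eps$, whose elements have rank $h_b(z)$. If a bounded Borel set $B$ contains no element of this rank, neither does $gB$, so that
\[
(\mu(B)\tau_b(g)^*w\,|\,\tau_b(g)^*w)=R_\omega(gB)=0 .
\]
The vectors $\tau_b(g)^*w$ span $W_b$ and $\mu(B)\ge0$. Hence $\mu(B)=0$.

We now argue by induction on $m$. For $j\in J_1$, the matrices $T_j(t,v)$ act only on the first tensor factor, and only through their block $J_1$. So the first $|J_1|$ steps succeed exactly when they succeed for $\Phi_{1,z_1}$. They then give $a_\eta=B_\eta\otimes I$, where the $B_\eta$, $\eta\in\{0,1\}^{J_1}$, are the final vectors for $\Phi_{1,z_1}$. By \eqref{shift} and assumption 2, $F_{\sigma_\eta,a_\eta}=B_\eta\otimes\Psi_{|\eta|}$, where $\Psi_h$ is the tensor product over $b\ge2$ with the parameters $z_b-hN_{b1}/2$.

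The values of $\Psi_h$ are positive definite. Therefore $B_\eta\otimes\Psi_{|\eta|}$ is a positive transform exactly when either $B_\eta=0$, or $B_\eta\ge0$ and $\Psi_{|\eta|}$ is a positive transform. By $(*)$ and Theorem \ref{main}, it is thus necessary that $z_1\in\Lambda_1$. In that case some $B_\eta$ is nonzero, and by the first part of the proof and \eqref{meas}, every such $\eta$ has $|\eta|=h_1(z_1)$. The only remaining condition is that $\Psi_{h_1(z_1)}$ be a positive transform, and the induction hypothesis applies.
\end{proof}

For instance, take the non-symmetric cone of real positive definite matrices with three diagonal blocks of arbitrary sizes and zero $(2,1)$ block. The conditions are $z_1\in\Lambda_1$, $z_2\in\Lambda_2$ and $z_3-\frac12(h_1(z_1)+h_2(z_2))\in\Lambda_3$.

\section{Moments of Riesz exponential families}

We return to an arbitrary homogeneous cone and to scalar multipliers. For $s\in\Xi$, the exponential family generated by $R_s$ consists of the laws $e^{-\langle\theta,x\rangle}R_s(dx)/\Delta_s(\theta^{-1})$, $\theta\in\cP^*$. Their moments are given by derivatives of $\Delta_s(\theta^{-1})$, and these expressions make sense for all $s\in\R^r$. We determine how many of them are needed to recover the condition $s\in\Xi$.

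Fix $\theta_0\in\cP^*$. We say that a positive measure $\mu$ \emph{fits $s$ to order $m$} if
\[
\int P(x)\,e^{-\langle\theta_0,x\rangle}\mu(dx)=P(-\partial_\theta)\,\Delta_s(\theta^{-1})\big|_{\theta=\theta_0}
\]
for every polynomial $P$ of degree at most $m$, with absolute convergence.

For $x=TT^\top$, the Cholesky algorithm shows that $t_k^2-x_{kk}$ is a rational function, homogeneous of degree one, of the first $k-1$ block columns of $x$. Write $t_k^2=Q_k(x)/M_k(x)$ in lowest terms. Then $M_k$ does not involve $x_{kk},\dots,x_{rr}$, and $\deg Q_k=1+\deg M_k$. The polynomial $Q_k$ has degree one in $x_{kk}$, with coprime coefficients, so it is irreducible. The $Q_k$ are the basic relative invariants of Ishi (2001). Put
\[
d=\max_k\deg Q_k .
\]
On an irreducible symmetric cone the $Q_k$ are the principal minors, and $d=r$.

\begin{theorem}\label{mom}
Let $\cP$ be a homogeneous cone of rank $r\ge1$.

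\smallskip\noindent
i) Some positive measure on $\overline\cP$ fits $s\in\R^r$ to order $d$ if and only if $s\in\Xi$.

\smallskip\noindent
ii) Some positive measure on $\cZ$ fits $s\in\R^r$ to order $2d$ if and only if $s\in\Xi$.

\smallskip\noindent
iii) There is an $s\notin\Xi$ which is fitted to order $d-1$ by a positive measure on $\overline\cP$, and to order $2d-1$ by a positive measure on $\cZ$. Both measures may be taken with finite support.
\end{theorem}

We need three properties of these polynomials. For $k\in J$, let $Q_k^J$ and $M_k^J$ denote the polynomials of the cone $\cP_J$.

\begin{lemma}\label{deg}
a) After normalization, $M_k(TT^\top)=\prod_{j<k}t_j^{2m_{kj}}$ with integers $m_{kj}\ge0$.

\noindent b) $\deg Q_k^J\le\deg Q_k$.

\noindent c) If $\deg Q_k=d$, then $V_k=\{0\}$.
\end{lemma}

\begin{proof}
a) Composition with $\rho(T)$ multiplies $Q_k/M_k$ by a constant. As the fraction is reduced, it also multiplies $M_k$ by a constant, which is a multiplier of $\cT$. Hence $M_k(e)\ne0$, and we normalize $M_k(e)=1$. The restriction of $M_k$ to diagonal matrices is a polynomial in the $x_{jj}$, $j<k$, and this gives the form of the exponents.

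b) Restrict to the matrices which coincide with $e$ outside the block $x_J$. There $M_k$ is not identically zero, and $Q_k/M_k=Q_k^J/M_k^J$. So $M_k^J$ divides the restriction of $M_k$.

c) Suppose that $n_{lk}>0$ for some $l>k$. Restrict to the matrices which coincide with $e$ except for $x_{\{1,\dots,k\}}$, $x_{ll}$, and $X_{lk}=\xi$ with its transpose. There $t_l^2=x_{ll}-|\xi|^2M_k/Q_k$, whose reduced denominator is $Q_k$. So $Q_k$ divides the nonzero restriction of $M_l$, and $\deg Q_l>\deg Q_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mom}]
By homogeneity we may take $\theta_0=e$. Put
\[
\mathbb E_s[P]=P(-\partial_\theta)\Delta_s(\theta^{-1})\big|_{\theta=e}.
\]
For each $P$, this is a polynomial in $s$. For $s\in\Xi(\eps)$, \eqref{meas} shows that $\mathbb E_s[P]$ is the mean of $P(Te_\eps T^\top)$, where $T$ is as in \eqref{Teps}, the $v_j$ are Gaussian, the $t_j^2$ are gamma variables with shapes $u_j=s_j-p_j(\eps)/2$, and all are independent.

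\smallskip
i) and ii). If $s\in\Xi$, then $R_s$ fits $s$ to every order. Let $s\notin\Xi$. Define successively $u_j=s_j-p_j(\eps)/2$, with $\eps_j=1$ if $u_j>0$ and $\eps_j=0$ if $u_j=0$. There is a first index $k$ with $u_k<0$. Put
\[
J=\{j<k:\eps_j=1\}\cup\{k\},\qquad Q(x)=Q_k^J(x_J),\qquad M(x)=M_k^J(x_J).
\]
By Lemma \ref{deg}, $Q$ and $M$ have degree at most $d$, and $Q\ge0$ on $\overline\cP$.

Keep $s_1,\dots,s_{k-1}$ fixed, and take for a moment $s_k,\dots,s_r$ large, with $\eps_k=\dots=\eps_r=1$. For $x=Te_\eps T^\top$ we have $x_J=T_JT_J^\top$. Hence $Q=t_k^2M$, where $M$ is a monomial in the $t_j^2$, $j\in J\setminus\{k\}$. By independence,
\[
\mathbb E_s[Q]=\alpha u_k,\quad \mathbb E_s[M^2]=\beta,\quad
\mathbb E_s[QM]=\beta u_k,\quad \mathbb E_s[Q^2]=\beta u_k(u_k+1),
\]
where $\alpha,\beta>0$ depend only on $s_1,\dots,s_{k-1}$. These are polynomial identities in $s_k,\dots,s_r$, so they hold at the original $s$. There,
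\[
\mathbb E_s[Q]=\alpha u_k<0,\qquad \mathbb E_s[(Q-u_kM)^2]=\beta u_k<0 .
\]
The first inequality excludes a measure as in i), and the second a measure as in ii).

\smallskip
iii) Choose $k$ with $\deg Q_k=d$, and let $\eps$ have its only zero in position $k$. Fix $s^0\in\Xi(\eps)$, and let $s^\delta$ be obtained by subtracting $\delta>0$ from $s^0_k$. Then $s^\delta\notin\Xi$.

By Lemma \ref{deg} c), the $k$th column of $T$ contributes only $t_k^2E_k$ to $TT^\top$. Therefore
\[
\cO_\eps=\{x-(Q_k(x)/M_k(x))E_k:\ x\in\cP\}.
\]
This is the graph obtained by solving $Q_k=0$ for $x_{kk}$, over a nonempty open set of the other coordinates on which $M_k>0$. Division with respect to $x_{kk}$, together with the coprimality of $Q_k$ and $M_k$, shows that every polynomial $P$ vanishing on $\cO_\eps$ is divisible by $Q_k$. If moreover $P\ge0$ on $\cZ$, then $P/Q_k$ also vanishes on $\cO_\eps$, because $Q_k$ changes sign across the graph. In that case $Q_k^2$ divides $P$.

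Let $(A,m)$ be either $(\overline\cP,d-1)$ or $(\cZ,2d-1)$, and let $\mathcal N$ be the closed cone of polynomials of degree at most $m$ which are nonnegative on $A$. By the preceding paragraph, no nonzero element of $\mathcal N$ vanishes identically on $\cO_\eps$. So $\mathbb E_{s^0}$ is strictly positive on $\mathcal N\setminus\{0\}$. By the compactness of the unit sphere of $\mathcal N$, it is an interior point of the dual cone $\mathcal N^*$, and so is $\mathbb E_{s^\delta}$ for small $\delta$.

By the bipolar theorem, $\mathcal N^*$ is the closure of the convex cone generated by the evaluations at points of $A$. In finite dimension, a convex set contains the interior of its closure. Hence $\mathbb E_{s^\delta}[P]=\sum_ic_iP(x_i)$ for $\deg P\le m$, with finitely many $c_i>0$ and $x_i\in A$. The measure with masses $c_ie^{\tr x_i}$ at the points $x_i$ fits $s^\delta$ to order $m$. A sufficiently small $\delta$ serves for both choices of $(A,m)$.
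\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boutouria, I. and Hassairi, A. (2009). Riesz exponential families on homogeneous cones. arXiv:0906.1892.
\item Clerc, J.-L. (1995). Laplace transform and unitary highest weight modules. \emph{J. Lie Theory} 5, 225--240.
\item Clerc, J.-L. (2023). Unitarizable vector-valued holomorphic discrete series and the Laplace transform: an example. \emph{J. Lie Theory} 33, 133--148.
\item Enright, T., Howe, R. and Wallach, N. (1983). A classification of unitary highest weight modules. In \emph{Representation Theory of Reductive Groups}, Progr. Math. 40, 97--143.
\item Gindikin, S. G. (1975). Invariant generalized functions in homogeneous domains. \emph{Funct. Anal. Appl.} 9, 50--52.
\item Graczyk, P., Ishi, H. and Ko\l odziejek, B. (2019). Wishart laws and variance function on homogeneous cones. \emph{Probab. Math. Statist.} 39; arXiv:1802.02352.
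\item Gross, K. I. and Kunze, R. A. (1977). Bessel functions and representation theory II. \emph{J. Funct. Anal.} 25, 1--49.
\item Hilgert, J. and Neeb, K.-H. (2001). Vector valued Riesz distributions on Euclidian Jordan algebras. \emph{J. Geom. Anal.} 11, 43--75.
\item Ishi, H. (2000). Positive Riesz distributions on homogeneous cones. \emph{J. Math. Soc. Japan} 52, 161--186.
\item Ishi, H. (2001). Basic relative invariants associated to homogeneous cones and applications. \emph{J. Lie Theory} 11, 155--171.
\item Ishi, H. (2015). Matrix realization of a homogeneous cone. In \emph{Geometric Science of Information}, Lecture Notes in Comput. Sci. 9389, 248--256.
\item Jakobsen, H. P. (1983). Hermitian symmetric spaces and their unitary highest weight modules. \emph{J. Funct. Anal.} 52, 385--412.
\item Kashiwara, M. and Vergne, M. (1978). On the Segal--Shale--Weil representations and harmonic polynomials. \emph{Invent. Math.} 44, 1--47.
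\item Kor\'anyi, A. and Misra, G. (2019). Homogeneous Hermitian holomorphic vector bundles and the Cowen--Douglas class over bounded symmetric domains. \emph{Adv. Math.} 351; arXiv:1806.01955.
\item Lassalle, M. (1987). Alg\`ebre de Jordan et ensemble de Wallach. \emph{Invent. Math.} 89, 375--393.
\item Shanbhag, D. N. (1988). The Davidson--Kendall problem and related results on the structure of the Wishart distribution. \emph{Austral. J. Statist.} 30A, 272--280.
\item Sokal, A. D. (2011). When is a Riesz distribution a complex measure? \emph{Bull. Soc. Math. France} 139, 519--534.
\end{list}}

\end{document}
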